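# Syndromes versus Weights in Distributed Quickest Change Detection with Correlated Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A syndrome-based fusion rule applies a Boolean function to the 1-bit decisions of $N$ local CUSUM tests, whereas a weighted voting rule compares a weighted count of these decisions with a quota. In this paper, the largest possible advantage of the former over the latter is studied for Gaussian mean shifts. The noise is independent over time and has a known nonsingular correlation matrix across sensors, with largest eigenvalue $\Lambda$. The change affects one set of sensors out of a known family, and local thresholds are constant in time. Both classes of rules are optimized for worst-case delay and compared as the average run length to false alarm tends to infinity, with the network fixed. For nonnegative correlations, the ratio of the optimal delays is shown to be at most $\min\{\Lambda,\sqrt N\}$, and this bound is sharp whenever $N$ is a perfect square. For correlations of arbitrary signs, the same bound holds up to a factor of 35. The $\sqrt N$ guarantee is achieved by explicit weights: the squared Kullback-Leibler divergence of a sensor divided by the sum of its squared correlations.

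## I. Introduction

Quickest change detection (QCD) seeks to detect a change of distribution with small delay while keeping false alarms rare. Page's cumulative sum (CUSUM) test [1] solves the minimax version of this problem, asymptotically by a theorem of Lorden [2] and exactly by a theorem of Moustakides [3].

In distributed QCD, a common design lets each sensor run its own CUSUM test and report one bit to a fusion center. For independent sensors, Mei [4] proved that waiting for a unanimous vote is first-order optimal when all sensors are affected. Other voting rules and unknown affected sets were treated in [5], [6]. Under correlated noise, the rule that stops at the first local alarm was analyzed in [7].

For heterogeneous networks, Li and Huang [8] proposed weighting each vote by the Kullback-Leibler divergence (KLD) of its sensor. In [9], they introduced the much larger class of syndrome-based rules, which specify the patterns of votes that trigger an alarm. They found the false alarm exponent of monotone rules in this class, and then returned to weighted voting to obtain a tractable design. This suggests a question: *how much can be lost by replacing syndromes with weights?*

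For independent sensors the exponent of a syndrome is additive [9], so nothing is lost to first order. The question therefore concerns dependent sensors. In one-shot detection, optimal fusion of independent decisions is a weighted vote [10], while correlated decisions call for higher-order terms [11]. We are not aware of earlier bounds on the corresponding delay loss in QCD.

We answer the question for Gaussian mean shifts, when the affected set belongs to a known family. Let $G$ be the limiting ratio between the best worst-case delay of weighted voting and that of syndrome-based fusion, with constant local thresholds optimized in both classes. We derive an exact formula for $G$ and prove that
$$G\le\min\{9\Lambda,\,35\sqrt N\},$$
where $\Lambda$ is the largest eigenvalue of the noise correlation matrix. For nonnegative correlations, we improve this to $G\le\min\{\Lambda,\sqrt N\}$, and we construct networks with $G=\Lambda$ for every $1\le\Lambda<\lfloor\sqrt N\rfloor$. In that range, the KLD weights of [8], [9] have the best possible guarantee over nonnegatively correlated networks. Under stronger correlation they can lose a factor close to $N-1$ in the false alarm exponent, and new explicit weights reduce the loss to at most $\sqrt N$.

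Section II gives the model. Section III derives the optimal first-order delays of the two classes. Section IV bounds their ratio, and Section V presents networks that show the bounds are tight. Section VI concludes. The proofs are collected in the Appendix.

## II. Background

### A. Problem formulation

Sensors are indexed by $[N]=\{1,\dots,N\}$. Let $\mathcal A$ be a known nonempty family of nonempty subsets of $[N]$. At an unknown time $\nu$, a change affects an unknown set $A\in\mathcal A$. Sensor $i$ observes
$$X_t^i=\langle u_i,\xi_t\rangle+\mu_i\mathbf 1\{t>\nu,\ i\in A\},\qquad t\ge1. \tag{1}$$
Here $\mu_i>0$, the $\xi_t$ are independent standard Gaussian vectors in $\mathbb R^N$, and $u_1,\dots,u_N$ are linearly independent unit vectors. Thus $R_{ij}=\langle u_i,u_j\rangle$ is an arbitrary nonsingular correlation matrix. Its largest eigenvalue is $\Lambda\ge 1$. The network is *nonnegatively correlated* if $R_{ij}\ge0$ for all $i,j$.

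The KLD of sensor $i$ is $\mathcal I_i=\mu_i^2/2$. For a vector $\alpha$ and a set $\omega\subseteq[N]$, we write $\alpha(\omega)=\sum_{i\in\omega}\alpha_i$.

Let $P_\nu^A$ be the law of (1), $P_\infty$ the law without a change, and $\mathcal F_t$ the $\sigma$-algebra of all observations up to time $t$. The average run length and worst-case expected detection delay of a stopping time $\rho$ are
$$\mathrm{ARL}(\rho)=E_\infty[\rho],\qquad \mathrm{EDD}(\rho)=\max_{A\in\mathcal A}\,\sup_{\nu\ge0}\,\operatorname{ess\,sup}E_\nu^A[(\rho-\nu)^+\mid\mathcal F_\nu].$$
The Gaussian model of [9] is the case of independent sensors with $\mathcal A=\{[N]\}$. The network $(R,\mu,\mathcal A)$ is fixed in every limit below.

### B. Local CUSUM and fusion rules

Sensor $i$ computes the log-likelihood ratio $Z_t^i=\mu_iX_t^i-\mathcal I_i$ and the statistic
$$W_t^i=\max\{0,W_{t-1}^i\}+Z_t^i=\max_{1\le s\le t}\sum_{j=s}^tZ_j^i,\qquad W_0^i=0. \tag{2}$$
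Given thresholds $\mathbf h\in(0,\infty)^N$, the *syndrome* at time $t$ is $V_t=\{i:W_t^i>h_i\}$. Any family $\Omega$ of subsets of $[N]$ defines the syndrome-based rule
$$\rho_\Omega(\mathbf h)=\inf\{t\ge1:V_t\in\Omega\}.$$

We call $\Omega$ *monotone* if it contains $[N]$, excludes $\emptyset$, and is closed under taking supersets. Its minimal members are the *critical syndromes* of [9], denoted by $\partial\Omega$. A *weighted $M$ voting rule* uses a family of the form
$$\Omega(\alpha,M)=\{\omega:\alpha(\omega)\ge M\},\qquad \alpha\in[0,\infty)^N,\ M>0.$$

Let $D_{\rm syn}(\gamma)$ be the infimum of the EDD over all syndrome-based rules, monotone or not, with $\mathrm{ARL}\ge\gamma$. Let $D_{\rm wv}(\gamma)$ be the same infimum over weighted voting rules. In both cases the family and all $N$ thresholds may depend on $\gamma$.

## III. Syndrome-based Fusion Rule

Under correlation, the false alarm exponent of a syndrome is described by a shortest tour.

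**Definition 1.** Let $H_i=\{x\in\mathbb R^N:\langle u_i,x\rangle=\mu_i\}$. A *tour* of $\omega\subseteq[N]$ is a continuous curve that starts and ends at the origin and meets $H_i$ for every $i\in\omega$. Let $L(\omega)$ be the least length of a tour, and put
$$J(\omega)=\frac{L(\omega)^2}{8},\qquad J_\Omega=\min_{\omega\in\Omega}J(\omega).$$

A shortest tour exists, since it suffices to minimize over the visiting order and one point on each hyperplane. The function $L$ is nondecreasing in $\omega$ and positive on nonempty sets. It is also subadditive, because tours can be concatenated.

**Lemma 1.** Fix $\omega\ne\emptyset$ and $\epsilon>0$. Let $q$ be the common point of $H_1,\dots,H_N$. As $h\to\infty$, the following hold.

(a) $\sup_tP_\infty(W_t^i>\mathcal I_ih\text{ for all }i\in\omega)\le e^{-hJ(\omega)+o(h)}$.

(b) Let $\tau$ be the first time at which $W_t^i>\mathcal I_ih$ for all $i\in\omega$ and $W_t^i>\epsilon\mathcal I_ih$ for all $i\in[N]$. Then
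$$\log E_\infty[\tau]\le h\left(J(\omega)+\epsilon|q|^2+o(1)\right).$$

*Proof:* See Appendix A.

The corresponding continuous-time exponent is known in variational form from Dębicki, Kosiński, Mandjes and Rolski [12]. It was evaluated for a two-dimensional Brownian model in [13]. The tour form comes from Doob's transformation [14], which applies because the thresholds are proportional to the KLDs.

**Theorem 1.** Let $\Omega$ be monotone and let $h_i=\mathcal I_ih$. As $h\to\infty$,
$$\log\mathrm{ARL}(\rho_\Omega(\mathbf h))\sim J_\Omega h.$$
If $\mathcal A\subseteq\Omega$, then also $\mathrm{EDD}(\rho_\Omega(\mathbf h))\le h+O(\sqrt h)$.

*Proof:* See Appendix B.

The next theorem shows that neither other thresholds nor non-monotone families improve on the best of these rules to first order.

**Theorem 2.** Define
$$J_{\rm syn}=\min_{A\in\mathcal A}J(A),\qquad J_{\rm wv}=\max\left\{J_{\Omega(\alpha,M)}:\ \mathcal A\subseteq\Omega(\alpha,M)\right\}.$$
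As $\gamma\to\infty$, we have $D_{\rm syn}(\gamma)\sim\log\gamma/J_{\rm syn}$ and $D_{\rm wv}(\gamma)\sim\log\gamma/J_{\rm wv}$. Consequently,
$$G:=\lim_{\gamma\to\infty}\frac{D_{\rm wv}(\gamma)}{D_{\rm syn}(\gamma)}=\frac{J_{\rm syn}}{J_{\rm wv}}\ge 1. \tag{3}$$

*Proof:* See Appendix C.

Formula (3) identifies the source of the loss. A weighted vote that accepts every set in $\mathcal A$ may have to accept other sets as well. One of these may consist of sensors that tend to raise false alarms together.

## IV. Weighted $M$ Voting Rule

To bound (3), we need weights whose sum over $\omega$ determines $J(\omega)$ up to a controlled factor. Besides the KLD weights $\mathcal I=(\mathcal I_i)$, we use
$$\alpha_i^*=\frac{\mathcal I_i^2}{\ell_i},\qquad \ell_i=\sum_{j=1}^NR_{ij}^2. \tag{4}$$
The quantity $\ell_i$ measures the redundancy of sensor $i$. In genetics it is known as the LD score [15].

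**Lemma 2.** Let $\omega\ne\emptyset$, and let $\Lambda_\omega\le\Lambda$ be the largest eigenvalue of $(R_{ij})_{i,j\in\omega}$. With $c_0=(\pi+1)^2/2<8.6$,
$$\mathcal I(\omega)/\Lambda_\omega\le J(\omega)\le c_0\,\mathcal I(\omega), \tag{5}$$
$$\sqrt{\alpha^*(\omega)}\le J(\omega)\le4c_0\sqrt{N\alpha^*(\omega)}. \tag{6}$$
For a nonnegatively correlated network, both $c_0$ and $4c_0$ can be replaced by 1.

*Proof:* See Appendix D.

Bounds of the shape (6) were obtained for monotone submodular functions by Goemans, Harvey, Iwata and Mirrokni [16], using inscribed ellipsoids. Here the weights are explicit, and $J$ need not even be subadditive (see Remark 3).

**Theorem 3.** Let $\Omega$ be monotone, let $\alpha$ be either $\mathcal I$ or $\alpha^*$, and put $M=\min_{\omega\in\partial\Omega}\alpha(\omega)$. With the same local thresholds, the weighted $M$ voting rule stops no later than $\rho_\Omega$ on every sample path. Moreover, $J_\Omega/J_{\Omega(\alpha,M)}$ is at most the corresponding entry below.

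| Weights | Nonnegative correlations | Arbitrary correlations |
|---|---|---|
| $\mathcal I$ | $\Lambda$ | $9\Lambda$ |
| $\alpha^*$ | $\sqrt N$ | $35\sqrt N$ |

In particular, every network of the form (1) satisfies $G\le\min\{9\Lambda,35\sqrt N\}$, and every nonnegatively correlated one satisfies
$$G\le\min\{\Lambda,\sqrt N\}. \tag{7}$$

*Proof:* See Appendix E.

**Remark 1.** The weights do not depend on $\Omega$ or $\mathcal A$, which enter only through the quota $M$. No tour has to be computed to choose either. For independent sensors, Lemma 2 gives $J(\omega)=\mathcal I(\omega)$, which is the exponent in [9], and (7) gives $G=1$. We also have $G=1$ when $\mathcal A$ has a single member, because unanimity within that set is a weighted vote. A first-order gain from syndromes therefore requires both correlation and uncertainty about the affected set.

## V. Extremal Networks

We first record a simple bound. Suppose that $\omega$ consists of $k$ sensors with a common shift $\mu_0$, common KLD $\mathcal I_0$, and pairwise correlation $r\in[0,1)$. The point $\mu_0\sum_{i\in\omega}u_i/(1+(k-1)r)$ lies on all $k$ hyperplanes. Traveling to it and back gives
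$$J(\omega)\le\frac{k\,\mathcal I_0}{1+(k-1)r}. \tag{8}$$

Now let $N\ge4$ and $k=\lfloor\sqrt N\rfloor$. Arrange $k^2$ sensors, each with KLD $\mathcal I_0$, in a $k\times k$ array. Sensors in the same column have correlation $r\in[0,1)$, and different columns are independent. The remaining $N-k^2$ sensors are independent of all others. Let $\mathcal A$ be the family of rows. This models $k$ sites, each carrying $k$ types of sensor that share the noise of the site, and an event that is seen by one unknown type.

**Theorem 4.** The array network has $G=\Lambda=1+(k-1)r$. Consequently, for $N\ge4$ and $\lambda\ge1$, the supremum of $G$ over nonnegatively correlated networks with $N$ sensors and $\Lambda\le\lambda$ satisfies
$$\min\{\lambda,\lfloor\sqrt N\rfloor\}\le\sup G\le\min\{\lambda,\sqrt N\}.$$
The two bounds agree when $N$ is a perfect square. If correlations of arbitrary signs are allowed, the supremum lies between $\min\{\lambda,\lfloor\sqrt N\rfloor\}$ and $35\min\{\lambda,\sqrt N\}$.

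*Proof:* See Appendix F.

For example, with 100 sensors and $r=1/2$, the best weighted vote is asymptotically 5.5 times slower than the rule that waits for a complete row. For every fixed $r>0$, the ratio has order $\sqrt N$.

**Remark 2.** The KLD weights have no $\sqrt N$ guarantee. Let sensor 1 be independent of the others, with $\mathcal I_1=N-1$. Give the other sensors KLD 1 and pairwise correlation $r$, so that $\Lambda=1+(N-2)r$. For $\mathcal A=\{\{1\},[N]\}$ we have $J_{\rm syn}=N-1$. Every family $\Omega(\mathcal I,M)$ containing $\mathcal A$ also contains $\{2,\dots,N\}$. By (8), its exponent is at most $J_{\rm syn}/\Lambda$, and $\Lambda\to N-1$ as $r\to1$.

**Remark 3.** The sign condition in (7) cannot be dropped. In the $2\times2$ array, use correlation $r$ within columns and $-r$ between columns. Let $\{1,2\}$ be a row. Each point of $H_i$ is equidistant from the origin and $2\mu_0u_i$, so every tour of this row has length at least $2\mu_0|u_1-u_2|$. Hence $J(\{1,2\})\ge2(1+r)\mathcal I_0$. The argument of Appendix F then gives $G\ge(1+r)^2$, which exceeds $\sqrt N=2$ when $r>\sqrt2-1$.

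## VI. Conclusions

We compared syndrome-based fusion with weighted voting for local CUSUM decisions under correlated Gaussian noise. The worst-case first-order delay ratio has order $\min\{\Lambda,\sqrt N\}$. For nonnegative correlations and square $N$, the constant is exactly 1. The better of two explicit weight vectors achieves this guarantee. The sharp constant for arbitrary signs remains open, as does the comparison for non-Gaussian dependence and for networks that grow with $\gamma$.

## References

[1] E. S. Page, "Continuous inspection schemes," *Biometrika*, vol. 41, 1954.

[2] G. Lorden, "Procedures for reacting to a change in distribution," *Ann. Math. Statist.*, vol. 42, 1971.

[3] G. V. Moustakides, "Optimal stopping times for detecting changes in distributions," *Ann. Statist.*, vol. 14, 1986.

[4] Y. Mei, "Information bounds and quickest change detection in decentralized decision systems," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

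[5] S. Banerjee and G. Fellouris, "Decentralized sequential change detection with ordered CUSUMs," in *Proc. IEEE ISIT*, 2016.

[6] G. Fellouris, E. Bayraktar, and L. Lai, "Efficient Byzantine sequential change detection," *IEEE Trans. Inf. Theory*, vol. 64, 2018.

[7] H. Zhang, N. Rodosthenous, and O. Hadjiliadis, "Robustness of the $N$-CUSUM stopping rule in a Wiener disorder problem," arXiv:1410.8765.

[8] W.-H. Li and Y.-C. Huang, "Bandwidth-constrained distributed quickest change detection in heterogeneous sensor networks: Anonymous vs non-anonymous settings," in *Proc. IEEE ISIT*, 2023.

[9] W.-H. Li and Y.-C. Huang, "Syndrome-based fusion rules in heterogeneous distributed quickest change detection," arXiv:2405.06933.

[10] Z. Chair and P. K. Varshney, "Optimal data fusion in multiple sensor detection systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 22, 1986.

[11] M. Kam, Q. Zhu, and W. S. Gray, "Optimal data fusion of correlated local decisions in multiple sensor detection systems," *IEEE Trans. Aerosp. Electron. Syst.*, vol. 28, 1992.

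[12] K. Dębicki, K. M. Kosiński, M. Mandjes, and T. Rolski, "Extremes of multidimensional Gaussian processes," arXiv:1006.0029.

[13] K. Dębicki, L. Ji, and T. Rolski, "Logarithmic asymptotics for probability of component-wise ruin in a two-dimensional Brownian model," arXiv:1906.09347.

[14] J. L. Doob, "Heuristic approach to the Kolmogorov-Smirnov theorems," *Ann. Math. Statist.*, vol. 20, 1949.

[15] B. K. Bulik-Sullivan et al., "LD Score regression distinguishes confounding from polygenicity in genome-wide association studies," *Nature Genetics*, vol. 47, 2015.

[16] M. X. Goemans, N. J. A. Harvey, S. Iwata, and V. Mirrokni, "Approximating submodular functions everywhere," in *Proc. ACM-SIAM SODA*, 2009.

[17] A. Dembo and O. Zeitouni, *Large Deviations Techniques and Applications*, 2nd ed. Springer, 1998.

[18] K. Ball, "The complex plank problem," *Bull. London Math. Soc.*, vol. 33, 2001. See also O. Ortega-Moreno, "The complex plank problem, revisited," arXiv:2111.03961.

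[19] Z.-Q. Luo, N. D. Sidiropoulos, P. Tseng, and S. Zhang, "Approximation bounds for quadratic optimization with homogeneous quadratic constraints," *SIAM J. Optim.*, vol. 18, 2007.

[20] A. Taylor and W. Zwicker, "Simple games and magic squares," *J. Combin. Theory Ser. A*, vol. 71, 1995.

## Appendix

### A. Proof of Lemma 1

Under $P_\infty$ we have
$$Z_t^i/\mathcal I_i=2\langle u_i,\xi_t\rangle/\mu_i-1. \tag{9}$$

*Part (a).* We use Schilder's theorem with the contraction principle [17, Theorems 5.2.3 and 4.2.1]. They imply that, for a standard Brownian bridge $\beta$ in $\mathbb R^N$ and a uniformly closed set $\mathcal C$ of continuous paths with $y(0)=y(1)=0$,
$$\limsup_{\delta\downarrow0}\,\delta\log P(\sqrt\delta\,\beta\in\mathcal C)\le-\inf_{y\in\mathcal C}\frac12\int_0^1|\dot y|^2ds. \tag{10}$$
The integral is taken to be infinite if $y$ is not absolutely continuous.

Fix $t$. Realize the backward sums $\xi_t+\dots+\xi_{t-n+1}$, $n\le t$, as the values $\mathsf B(n)$ of a standard Brownian motion. By (2) and (9), $W_t^i>\mathcal I_ih$ implies
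$$\langle u_i,\mathsf B(v)\rangle>\mu_i(h+v)/2\quad\text{for some }v>0.$$
Define $\beta(v/(h+v))=\sqrt h\,\mathsf B(v)/(h+v)$ and $\beta(1)=0$. A comparison of covariances shows that $\beta$ is a standard bridge.

The event in (a) thus implies that $2\beta/\sqrt h$ is a tour of $\omega$. Tours form a closed set, and each satisfies $\int_0^1|\dot y|^2\ge L(\omega)^2$ by the Cauchy-Schwarz inequality. Applying (10) with $\delta=4/h$ gives the bound $e^{-hL(\omega)^2/8+o(h)}$, uniformly in $t$.

*Part (b).* Parametrize a shortest tour $y$ on $[0,1]$ with constant speed $L=L(\omega)$. For $v\ge0$, put $s=v/(1+v)$ and $x(v)=(1+v)y(s)/2$. Then $x(0)=0$ and
$$\dot x(v)=\tfrac12\big(y(s)+(1-s)\dot y(s)\big),$$
so $x$ is Lipschitz. Since $dv=ds/(1-s)^2$,
$$\frac12\int_0^\infty|\dot x|^2dv=\frac18\int_0^1\left(|\dot y|^2+\frac{d}{ds}\frac{|y|^2}{1-s}\right)ds=J(\omega). \tag{11}$$
The boundary terms vanish because $y(0)=0$ and $|y(s)|\le L(1-s)$. Since $y$ meets $H_i$, each $i\in\omega$ has a finite $v_i>0$ with $2\langle u_i,x(v_i)\rangle/\mu_i=1+v_i$.

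Let $m=\lceil2\epsilon h\rceil$ and $n=\lceil h\max_iv_i\rceil$. Consider a block of $m+n$ noise vectors, numbered backward from its end. Define a law $\tilde P$ by changing only their means. The first $m$ vectors receive mean $q$, and vector $m+j$ receives mean $h[x(j/h)-x((j-1)/h)]$. By Jensen's inequality and (11), the KLD of $\tilde P$ from $P_\infty$ on this block is at most
$$m|q|^2/2+hJ(\omega).$$

Under $\tilde P$, the sum of the first $m$ terms (9) has mean $m\ge2\epsilon h$ for every $i$. For $i\in\omega$, the sum of the first $m+\lceil hv_i\rceil$ terms has mean $m+h+O(1)$. All these sums have variance $O(h)$. Let $\mathcal E$ be the event that every sum of the first kind exceeds $\epsilon h$ and every sum of the second kind exceeds $h$. By Chebyshev's inequality, $\tilde P(\mathcal E)\to1$.

The data processing inequality gives
$$\tilde P(\mathcal E)\log\frac1{P_\infty(\mathcal E)}\le\frac{m|q|^2}{2}+hJ(\omega)+\log2.$$
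By (2), on $\mathcal E$ the conditions defining $\tau$ hold at the end of the block, whatever happened before it. Disjoint blocks are independent, so $E_\infty[\tau]\le(m+n)/P_\infty(\mathcal E)$. This proves (b). ∎

### B. Proof of Theorem 1

Write $\rho=\rho_\Omega(\mathbf h)$. Lemma 1(a) and a union bound over $\partial\Omega$ give $P_\infty(V_t\in\Omega)\le\eta$ for all $t$, with $\eta=e^{-hJ_\Omega+o(h)}$. Hence
$$E_\infty[\rho]\ge\sum_{t\ge0}(1-t\eta)^+\ge\frac1{2\eta}.$$
For the reverse bound, choose $\omega\in\Omega$ with $J(\omega)=J_\Omega$. Monotonicity gives $\rho\le\tau$, with $\tau$ as in Lemma 1(b). Letting $h\to\infty$ and then $\epsilon\downarrow0$ proves the ARL formula.

Now let $A\in\mathcal A\subseteq\Omega$. If $\rho>\nu+n$, then some $i\in A$ is absent from $V_{\nu+n}$, and so $\sum_{j=\nu+1}^{\nu+n}Z_j^i\le\mathcal I_ih$. Under $P_\nu^A$, this sum is independent of $\mathcal F_\nu$ and is Gaussian with mean $n\mathcal I_i$ and variance $2n\mathcal I_i$. Therefore, for $n>h$,
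$$P_\nu^A(\rho>\nu+n\mid\mathcal F_\nu)\le\sum_{i\in A}\exp\left(-\frac{\mathcal I_i(n-h)^2}{4n}\right).$$
The sum of the right side over $n>h$ is $O(\sqrt h)$, which proves the delay bound. ∎

### C. Proof of Theorem 2

The maximum defining $J_{\rm wv}$ exists and is positive. Indeed, there are finitely many families, and the family of all nonempty sets is admissible.

*Achievability.* For $D_{\rm syn}$, let $\Omega$ consist of all supersets of members of $\mathcal A$, so that $J_\Omega=J_{\rm syn}$. For $D_{\rm wv}$, let $\Omega$ be a weighted family attaining $J_{\rm wv}$. In each case, apply Theorem 1 with $h=(1+\epsilon)\log\gamma/J_\Omega$. Then let $\gamma\to\infty$ and $\epsilon\downarrow0$.

*Converse.* Fix $\epsilon\in(0,1)$. Let $\rho=\rho_\Omega(\mathbf h)$ be any rule with $\mathrm{EDD}(\rho)\le D$, and define
$$F=\{i:h_i\le\epsilon\mathcal I_iD\},\qquad U=\{i:h_i\le(1+2\epsilon)\mathcal I_iD\}.$$
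Below, $D\ge D_0$, where $D_0>0$ is a large constant depending only on $\epsilon$ and the network.

**Claim.** For each $A\in\mathcal A$, every set $B\supseteq F\cup(A\cap U)$ belongs to $\Omega$.

Suppose that such a $B$ is not in $\Omega$. Let the change affect $A$ at $\nu=1$, and put $n=\lceil(1+\epsilon)D\rceil$. Because $R$ is nonsingular, for every $K>0$ the event
$$\{W_1^i>h_i+K\text{ for }i\in B,\quad W_1^i<0\text{ for }i\notin B\}$$
has positive probability. On this event $V_1=B$, so $\rho>1$. Conditionally on $\mathcal F_1$, we bound the probability that sensor $i$ changes its vote during times $2,\dots,n+1$.

- If $i\in B$, some sum $\sum_{j=2}^tZ_j^i$ must fall below $-K$. For fixed $n$, this probability tends to zero as $K\to\infty$.
- If $i\notin A\cup B$, one of at most $n^2$ sums $\sum_{j=s}^tZ_j^i$, $2\le s\le t\le n+1$, must exceed $h_i>\epsilon\mathcal I_iD$. The exponential of each sum has mean 1. The probability is thus at most $n^2e^{-\epsilon\mathcal I_iD}$.
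- If $i\in A\setminus B$, one of these sums must exceed $h_i>(1+2\epsilon)\mathcal I_iD$. Each is Gaussian with mean at most $n\mathcal I_i$ and variance at most $2n\mathcal I_i$. The probability is thus at most $n^2\exp(-\mathcal I_i(\epsilon D-1)^2/(4n))$.

Taking first $D_0$ and then $K$ large, we find that the syndrome stays equal to $B$ with conditional probability greater than $1/(1+\epsilon)$. Hence $\mathrm{EDD}(\rho)>n/(1+\epsilon)\ge D$. This contradiction proves the claim.

Call a nonempty set $\omega$ *forcing* if every superset of $F\cup(\omega\cap U)$ belongs to $\Omega$. For a forcing set, take $\tau$ from Lemma 1(b) with $h=(1+2\epsilon)D$. Then $V_\tau\supseteq F\cup(\omega\cap U)$, so $\rho\le\tau$. After enlarging $D_0$, we obtain
$$\log\mathrm{ARL}(\rho)\le(1+2\epsilon)D\left(J(\omega)+\epsilon|q|^2+\epsilon\right). \tag{12}$$
By the claim, every $A\in\mathcal A$ is forcing. Thus (12) holds with $J_{\rm syn}$ in place of $J(\omega)$.

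Suppose in addition that $\Omega=\Omega(\alpha,M)$. Put $\alpha_i'=\alpha_i\mathbf 1\{i\in U\setminus F\}$ and $M'=\min_{A\in\mathcal A}\alpha'(A)$. For every $\omega$,
$$\alpha(F\cup(\omega\cap U))=\alpha(F)+\alpha'(\omega).$$
The claim gives $\alpha(F)+M'\ge M$, so every nonempty $\omega$ with $\alpha'(\omega)\ge M'$ is forcing. If $M'>0$, then $\Omega(\alpha',M')$ contains $\mathcal A$, and hence contains a set with $J(\omega)\le J_{\rm wv}$. If $M'=0$, every nonempty set is forcing, including one with $J(\omega)=J_{\rm wv}$. In both cases, (12) holds with $J_{\rm wv}$ in place of $J(\omega)$.

Finally, take $D=D_{\rm syn}(\gamma)+D_0$ or $D=D_{\rm wv}(\gamma)+D_0$. The respective class contains a rule with $\mathrm{ARL}\ge\gamma$ and $\mathrm{EDD}\le D$. Apply (12), let $\gamma\to\infty$, and then let $\epsilon\downarrow0$. ∎

### D. Proof of Lemma 2

*Lower bounds.* Let $y$ be a shortest tour with constant speed on $[0,1]$, and put $Q=\frac18\int_0^1\dot y\dot y^{T}ds$. This matrix is positive semidefinite, with $\operatorname{tr}Q=J(\omega)$. For $i\in\omega$, the function $\langle u_i,y\rangle$ goes from 0 to $\mu_i$ and back, so
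$$u_i^TQu_i\ge\frac18\left(\int_0^1|\langle u_i,\dot y\rangle|\,ds\right)^2\ge\mathcal I_i. \tag{13}$$
The matrix $\sum_{i\in\omega}u_iu_i^T$ has largest eigenvalue $\Lambda_\omega$. Summing (13) therefore gives $\mathcal I(\omega)\le\Lambda_\omega J(\omega)$.

Next, put $d_i=\mathcal I_i/\ell_i$ and $T=\sum_{i\in\omega}d_iu_iu_i^T$. Since $2d_id_j\le d_i^2+d_j^2$, its Frobenius norm satisfies
$$\|T\|_F^2=\sum_{i,j\in\omega}d_id_jR_{ij}^2\le\sum_{i\in\omega}d_i^2\ell_i=\alpha^*(\omega).$$
By (13) and $\|Q\|_F\le\operatorname{tr}Q$,
$$\alpha^*(\omega)=\sum_{i\in\omega}d_i\mathcal I_i\le\operatorname{tr}(TQ)\le\sqrt{\alpha^*(\omega)}\,J(\omega).$$
This proves both lower bounds.

*Upper bounds for nonnegative correlations.* Let $p$ be the point of least norm with $\langle u_i,p\rangle\ge\mu_i$ for all $i\in\omega$. Traveling to $p$ and back is a tour, so $J(\omega)\le|p|^2/2$. By the Karush-Kuhn-Tucker conditions, there are a nonempty set $S\subseteq\omega$ and numbers $\lambda_i>0$ such that
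$$p=\sum_{i\in S}\lambda_iu_i,\qquad \sum_{j\in S}R_{ij}\lambda_j=\mu_i\quad(i\in S).$$
Put $\theta_i=\lambda_i/\mu_i$. Since $R_{ij}\ge0$ and $R_{ii}=1$, we have $\theta_i\le1$. Therefore
$$J(\omega)\le\frac12\sum_{i\in S}\lambda_i\mu_i=\sum_{i\in S}\theta_i\mathcal I_i\le\mathcal I(\omega). \tag{14}$$

The nonnegative matrix $(\sqrt{\theta_i\theta_j}R_{ij})_{i,j\in S}$ has the positive eigenvector $(\lambda_i/\sqrt{\theta_i})_{i\in S}$, with eigenvalue 1. By the Perron-Frobenius theorem, its spectral radius is 1. It is the Gram matrix of the vectors $\sqrt{\theta_i}u_i$, so $\sum_{i\in S}\theta_iu_iu_i^T$ has operator norm 1. Hence
$$\sum_{i\in S}\theta_i^2\ell_i\le\sum_{i\in S}\theta_i\ell_i=\sum_{j=1}^Nu_j^T\Big(\sum_{i\in S}\theta_iu_iu_i^T\Big)u_j\le N.$$
Applying the Cauchy-Schwarz inequality to $\sum_{i\in S}(\theta_i\sqrt{\ell_i})(\mathcal I_i/\sqrt{\ell_i})$ in (14) gives $J(\omega)\le\sqrt{N\alpha^*(\omega)}$.

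*Upper bounds for arbitrary correlations.* We build tours from ellipses. Let $z\in\mathbb C^N$ have real part $a$ and imaginary part $b$, and suppose that $|\langle u_i,z\rangle|\ge\mu_i$ for all $i$ in a set $\omega'$.

On the ellipse $a\cos\phi+b\sin\phi$, the maximum of $\langle u_i,\cdot\rangle$ is $|\langle u_i,z\rangle|$. The ellipse is symmetric about the origin, so it meets every $H_i$ with $i\in\omega'$. By the Cauchy-Schwarz inequality, its length is at most $\sqrt2\,\pi|z|$. One of $a,b$ has norm at most $|z|/\sqrt2$. Joining that point to the origin in both directions gives a tour of length at most $\sqrt2(\pi+1)|z|$. Thus
$$J(\omega')\le c_0|z|^2/2. \tag{15}$$

Ball's complex plank theorem [18] states that, for unit vectors $u_i$ in a complex Euclidean space and numbers $t_i\ge0$ with $\sum t_i^2=1$, some unit vector $z$ satisfies $|\langle u_i,z\rangle|\ge t_i$ for all $i$. After rescaling, it provides a vector $z$ for $\omega'=\omega$ with $|z|^2=\sum_{i\in\omega}\mu_i^2=2\mathcal I(\omega)$. Now (15) gives the upper bound in (5).

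For (6), we use Gaussian randomization as in [19], and cover the missed hyperplanes by a second tour. Fix $\sigma>0$ and let $z=\sqrt{2\sigma}\sum_{j=1}^Ng_ju_j$. Here the $g_j$ are independent circular complex Gaussian variables with $E|g_j|^2=1$. Then $E|z|^2=2\sigma N$, and $|\langle u_i,z\rangle|^2$ is exponential with mean $2\sigma\ell_i$.

Let $\omega''=\{i\in\omega:|\langle u_i,z\rangle|<\mu_i\}$. For $i\in\omega$,
$$P(i\in\omega'')=1-e^{-\mathcal I_i/(\sigma\ell_i)}\le\frac{\mathcal I_i}{\sigma\ell_i},$$
so $E[\mathcal I(\omega'')]\le\alpha^*(\omega)/\sigma$. Apply (15) to $\omega\setminus\omega''$ and (5) to $\omega''$, noting that $J(\emptyset)=0$. Subadditivity of $L$ and Jensen's inequality give
$$\sqrt{J(\omega)/c_0}\le E\left[\frac{|z|}{\sqrt2}+\sqrt{\mathcal I(\omega'')}\right]\le\sqrt{\sigma N}+\sqrt{\alpha^*(\omega)/\sigma}.$$
The choice $\sigma=\sqrt{\alpha^*(\omega)/N}$ proves the upper bound in (6). ∎

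### E. Proof of Theorem 3

The choice of $M$ gives $\Omega\subseteq\Omega(\alpha,M)$, which proves the sample path statement. Choose $\omega_0\in\partial\Omega$ with $\alpha(\omega_0)=M$, and let $\omega$ be any member of $\Omega(\alpha,M)$.

For $\alpha=\mathcal I$, inequality (5) gives
$$J_\Omega\le J(\omega_0)\le c_0M\le c_0\,\mathcal I(\omega)\le c_0\Lambda J(\omega).$$
For $\alpha=\alpha^*$, inequality (6) gives
$$J_\Omega\le J(\omega_0)\le4c_0\sqrt{NM}\le4c_0\sqrt{N\alpha^*(\omega)}\le4c_0\sqrt N\,J(\omega).$$
We have $c_0<9$ and $4c_0<35$, and both constants can be replaced by 1 for nonnegative correlations. Minimizing over $\omega$ proves the table.

To bound $G$, let $\Omega$ consist of all supersets of members of $\mathcal A$. Then $J_\Omega=J_{\rm syn}$ and $J_{\Omega(\alpha,M)}\le J_{\rm wv}$, so the bounds follow from (3). ∎

### F. Proof of Theorem 4

The correlation matrix is block diagonal, with largest eigenvalue $\Lambda=1+(k-1)r$. The sensors in a row are independent, so (5) gives $J_{\rm syn}\ge k\mathcal I_0$.

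We now use a row and column exchange familiar from the theory of simple games [20]. If $\Omega(\alpha,M)$ contains every row, then the total weight of the array is at least $kM$. Some column therefore has weight at least $M$ and belongs to $\Omega(\alpha,M)$. By (8), $J_{\rm wv}\le k\mathcal I_0/\Lambda$. Theorem 2 gives $G\ge\Lambda$, and (7) gives equality.

As $r$ ranges over $[0,1)$, the eigenvalue $\Lambda$ ranges over $[1,k)$. This proves the lower bound on both suprema. The upper bounds follow from Theorem 3. ∎
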